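# A Pinsker Theorem for Off-Policy Learning with Isotropic Contexts and Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian off-policy learning average over a known Gaussian prior. We ask how much of them survives without any prior. We consider $K$ actions, linear rewards with Gaussian noise of known variance $\sigma^2$, and contexts uniform on the unit sphere of $\mathbb R^d$, with $d\to\infty$. We condition on a balanced design, which uniform logging produces once $n\gg K(d+\log K)$. Let $r_n=\sigma\sqrt{Kd/n}\,m_K$, where $m_K$ is the expected maximum of $K$ independent standard normals. The largest Bayesian suboptimality over Gaussian priors is asymptotic to $\kappa r_n$, where $\kappa=((\sqrt5-1)/2)^{5/2}\approx0.3003$. We prove that the frequentist minimax suboptimality, over all parameters and with no norm constraint, has the same asymptotics if and only if $\log K=o(d)$. When $\log K/d\to\infty$, it is asymptotic to $r_n$ instead. The constant $\kappa$ is attained by a new direct method, pessimistic over a set defined by Stein's identity. When $K\to\infty$ and $\log K=o(d)$, this method also comes within $o(r_n)$ of the Bayes-optimal policy under centered Gaussian cluster priors, without knowing the clusters.

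## 1 INTRODUCTION

In off-policy learning (OPL), a policy for a contextual bandit is chosen from a log of contexts, actions and rewards. With many actions, each one receives a small share of the log, and the action that looks best is often the one with the largest estimation error.

Aouali et al. (2025) address this with the structured direct method (sDM). It shares information across actions through a hierarchical Gaussian prior and acts greedily on the posterior mean. They measure it by the Bayesian suboptimality (BSO), which averages over the prior and which the greedy policy minimizes. Their analysis needs the prior to be known and correct. They name this as a key limitation, and the assumption remains in Aouali (2026).

We determine how far it can be removed. For isotropic contexts and subexponentially many actions, the best BSO bound valid for all Gaussian priors can be achieved at every fixed parameter, with the same leading constant. With exponentially many actions, no method achieves it.

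**Contributions.** We assume linear rewards, Gaussian noise of known variance and contexts uniform on the sphere, and we condition on the design. Asymptotic statements take $d\to\infty$ and a balanced design.

1. We introduce the Stein-constrained direct method (scDM). For $d\ge16\log(2Kd)$, we prove a finite-sample bound with leading constant $\kappa$ that holds for every parameter (Theorem 1).
2. We show that the minimax suboptimality is $(\kappa+o(1))r_n$ if and only if $\log K=o(d)$, and that it is $(1+o(1))r_n$ if $\log K/d\to\infty$ (Theorem 2). In contrast, on isotropic designs with $K\to\infty$, the standard greedy and pessimistic methods have constant $1$ however large $d$ is (Proposition 2).
3. For $K\to\infty$ and $\log K=o(d)$, we show that scDM matches the BSO of sDM up to $o(r_n)$ under a class of priors that contains all centered Gaussian cluster priors (Theorem 3).

**Related work.** Frequentist guarantees for offline bandits are mostly known up to constants or logarithms. This includes pessimism (Jin et al., 2021; Li et al., 2022) and the recent bounds through Gaussian width (Chandak et al., 2026) and decision entropy (Di et al., 2026). Exact minimax results exist for choosing among treatments without high-dimensional contexts (Bahadur, 1950; Hirano and Porter, 2009; Joo, 2025) and for separate binary decisions (Koch et al., 2026). Ishihara and Kurisu (2022) show that shrinkage can lower worst-case regret when heterogeneity is bounded. Singhvi et al. (2026) compute the exact Bayes regret of a high-dimensional online bandit with an isotropic prior and a fixed number of candidate arms. We know of no earlier exact minimax constant for OPL with many actions and high-dimensional contexts.

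Our result parallels the theorem of Pinsker (1980), in which Gaussian priors are asymptotically least favorable for estimation on ellipsoids. The method combines the matrix shrinkage of Efron and Morris (1972) with pessimism over whole policies (Xie et al., 2021; Zanette et al., 2021). Gupta and Rusmevichientong (2021) use Stein's identity to debias data-driven decisions. Kong et al. (2020) estimate the optimal value in this model through a Gram matrix and Gaussian comparison. Lemma 1 adapts an argument that bounds the width of a cone by the volume of its polar (Chandrasekaran et al., 2012).

## 2 BACKGROUND

For $u,w\in\mathbb R^d$, we write $\langle u,w\rangle=u^\top w/d$ and $|u|=\|u\|_2/\sqrt d$. We let $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $M_a$ is row $a$ of a matrix $M$. The variables $Z_a$ are independent standard normals, and $m_K=\mathbb E\max_{a\le K}Z_a$. The letter $C$ denotes universal constants. Finally,
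$$\rho=\frac{\sqrt5-1}{2},\qquad \kappa=\rho^{5/2},\qquad \ell=\log(2Kd),\qquad \eta=\sqrt{\ell/d}.$$

The action set is $\mathcal A=[K]$ with $K\ge2$, and a context $X$ is uniform on the unit sphere of $\mathbb R^d$. The log is $S=(X_i,A_i,R_i)_{i\le n}$, with $R_i\sim\mathcal N(X_i^\top\theta_{A_i},\sigma^2)$ for an unknown $\theta\in\mathbb R^{K\times d}$ and a known $\sigma$. The value, optimal value and suboptimality are
$$V(\pi;\theta)=\mathbb E_X\sum_a\pi(a\mid X)X^\top\theta_a,\qquad V_*(\theta)=\mathbb E_X\max_aX^\top\theta_a,\qquad \mathrm{SO}(\pi;\theta)=V_*(\theta)-V(\pi;\theta).$$
We denote by $\pi_*(x)$ the optimal action of smallest index.

All expectations are conditional on the *design* $(X_i,A_i)_{i\le n}$. Otherwise the worst case would be infinite, because an action may never be logged. Let
$$G_a=\sigma^{-2}\sum_{i:A_i=a}X_iX_i^\top,\qquad B_a=\sigma^{-2}\sum_{i:A_i=a}R_iX_i .$$
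We assume that each $G_a$ is invertible. The least-squares estimates $G_a^{-1}B_a\sim\mathcal N(\theta_a,G_a^{-1})$ are then independent and sufficient.

A sequence of designs is *balanced* if $\max_a\|v_nG_a-I_d\|_{\rm op}\to0$, where $v_n=\sigma^2Kd/n$. We set $r_n=\sqrt{v_n}\,m_K$. Under uniform logging, this convergence holds in probability when $d\to\infty$ and $n/(K(d+\log K))\to\infty$. This follows from a Chernoff bound on the action counts, Theorem 4.6.1 of Vershynin (2018), and a union bound.

The prior of sDM draws $\psi\sim\mathcal N(\mu,\Sigma)$ and $\theta_a\mid\psi\sim\mathcal N(W_a\psi,\Sigma_a)$, so $\theta$ is jointly Gaussian. Its policy $\hat\pi_{\rm G}$ is greedy for the posterior mean. It minimizes $\mathrm{BSO}(\hat\pi)=\mathbb E\,\mathrm{SO}(\hat\pi;\theta)$, where $\theta$ is drawn from the prior.

## 3 STEIN-CONSTRAINED DM

**Pitfalls of standard methods.** Suppose that a few actions are useful and all others have parameter zero. The luckiest useless action then has an estimated reward of about $r_n$. Subtracting confidence widths does not help, since a balanced design gives all actions nearly the same width. A correct prior would remove the useless actions. We use instead a property of the noise: its correlations with the estimates are known, whatever $\theta$ is.

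**Step (A): isotropic estimates.** Choose $v_a\ge\|G_a^{-1}\|_{\rm op}$ and let $v=\max_av_a$. For balanced designs, we take every $v_a$ equal to $\max_b\|G_b^{-1}\|_{\rm op}$. Add independent $\mathcal N(0,v_aI_d-G_a^{-1})$ noise to the least-squares estimates. This gives
$$Y_a=\theta_a+\xi_a,\qquad \xi_a\sim\mathcal N(0,v_aI_d)\ \text{independent}. \tag{1}$$

**Step (B): screening.** Let $p=1/(2Kd)$. Define the top actions at $x$ and the kept actions by
$$\mathcal T(x)=\Big\{a:x^\top Y_a\ge\max_bx^\top Y_b-8\sqrt{v\ell}\Big\},\qquad \mathcal K=\{a:\mathbb P_X(a\in\mathcal T(X))\ge p\}.$$
The set $\mathcal K$ is nonempty, since some action is on top with probability at least $1/K$.

**Step (C): confidence set.** For $a\in\mathcal K$ and a probability vector $w$ on $\mathcal A$, define the *contrast* $t_{a,w}=Y_a-\sum_bw_bY_b$. For fixed $a,c,w$, Stein's identity gives $\mathbb E\langle\xi_c,t_{a,w}\rangle=v_c(\mathbb 1\{c=a\}-w_c)$. Let $\mathcal C$ be the set of $M\in\mathbb R^{\mathcal K\times d}$ such that, for all $a,c\in\mathcal K$ and all $w$, we have $|Y_c-M_c|\le2\sqrt v$ and
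$$\big|\langle Y_c-M_c,t_{a,w}\rangle-v_c(\mathbb 1\{c=a\}-w_c)\big|\le60\eta\sqrt v\,\big(\sqrt v+|t_{a,w}|\big). \tag{2}$$
This set is convex and compact. If it is empty, we replace it by $\{(Y_a)_{a\in\mathcal K}\}$.

**Step (D): learning.** Let $(\tilde\pi,\hat M)$ be a saddle point of
$$\max_{\pi}\ \min_{M\in\mathcal C}V(\pi;M), \tag{3}$$
where $\pi$ ranges over policies supported on $\mathcal K$. It exists because $V$ is bilinear in $M$ and in the moments $\mathbb E[\pi(a\mid X)X]$, which form a compact convex set. Thus $\hat M$ minimizes the optimal value over $\mathcal C$, and $\tilde\pi$ is greedy for $\hat M$.

The scDM policy $\hat\pi_{\rm SC}$ follows $\tilde\pi$ if $\mathcal T(x)\subseteq\mathcal K$, and plays $\arg\max_ax^\top Y_a$ otherwise.

## 4 ANALYSIS

All proofs are in the appendices.

### 4.1 Bayesian and Frequentist Metrics

We compare
$$\mathfrak B=\sup_{\text{Gaussian priors}}\mathrm{BSO}(\hat\pi_{\rm G}),\qquad \mathfrak M=\inf_{\hat\pi}\ \sup_{\theta\in\mathbb R^{K\times d}}\mathbb E\,\mathrm{SO}(\hat\pi;\theta).$$
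The first is the best bound on sDM that holds for all well-specified Gaussian priors. The second is the best guarantee available without a prior. Clearly $\mathfrak B\le\mathfrak M$.

**Proposition 1 (Bayesian Benchmark).** *For every design with invertible $G_a$,*
$$\mathfrak B=\kappa\,\mathbb E\max_a\|X\|_{G_a^{-1}}Z_a .$$
*The supremum is attained by independent priors $\theta_a\sim\mathcal N(0,\rho G_a^{-1})$. For balanced designs, $\mathfrak B=(\kappa+o(1))r_n$.*

Theorem 1 of Aouali et al. (2025) has a factor $\sqrt d$ where this formula has $m_K$. At the prior above, their bound is therefore loose by a factor of order $\sqrt{d/\log K}$ for small $K$, and it cannot hold once $\log K$ exceeds a large multiple of $d$. Its proof treats the posterior error at $\pi_*(X)$ as a centered Gaussian, although $\pi_*$ depends on $\theta$. We do not use that theorem.

### 4.2 Theoretical Results

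**Theorem 1 (Prior-Free Bound).** *In the setting of Section 2, let $d\ge16\ell$. For every $\theta\in\mathbb R^{K\times d}$,*
$$\mathbb E\,\mathrm{SO}(\hat\pi_{\rm SC};\theta)\le\kappa\min\Big\{\mathbb E\max_a\sqrt{v_a}Z_a,\ \ \sqrt{2\log K}\;\mathbb E_X\sqrt{v_{\pi_*(X)}}+\frac{\sqrt v}{\log K}\Big\}+C\Big(\frac{\ell}{d}\Big)^{1/8}\sqrt{v\log K}.$$

The parameter is unrestricted, and $K$ may be far larger than $d$. The second expression in the minimum is a frequentist counterpart of the covariance-dependent bound of Aouali et al. (2025), since its first term involves only the coverage of the optimal action. The remainders involve the worst-covered action. They are of lower order when, for example, $v/\min_av_a$ is bounded, $K\to\infty$ and $\log K=o(d)$.

**Theorem 2 (Minimax Constant and Threshold).** *In the setting of Section 2, consider balanced designs with $d\to\infty$.*

1. *If $\log K/d\to0$, then $\mathfrak M/r_n\to\kappa$, and scDM attains this limit.*
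2. *If $\log K/d\to\alpha\in(0,\infty)$, then $\liminf\mathfrak M/r_n>\kappa$.*
3. *If $\log K/d\to\infty$, then $\mathfrak M/r_n\to1$.*

*In particular, $\mathfrak M/\mathfrak B\to1$ if and only if $\log K=o(d)$.*

So in the worst case, assuming a known Gaussian prior gains nothing to first order below the threshold. Far above it, the assumption gains a factor $1/\kappa\approx3.33$.

The constant $\kappa$ does not come from a better analysis of the standard methods. Suppose that $G_a=v_n^{-1}I_d$ for all $a$. Least squares, ridge regression and the Bayesian direct method with an i.i.d. prior $\mathcal N(\mu,cI_d)$ then all play $\arg\max_ax^\top Y_a$. So do their pessimistic versions that subtract a multiple of the confidence width.

**Proposition 2 (Standard Methods).** *If $G_a=v_n^{-1}I_d$ for all $a$ and $K,d\to\infty$, the policy $\arg\max_ax^\top Y_a$ has worst-case expected suboptimality $(1+o(1))r_n$.*

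Finally, scDM benefits from structure without being told about it. Call a prior *attractive* if the $d$ columns of $\theta$ are i.i.d. $\mathcal N(0,\Gamma)$, where $\Gamma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. An example is the mixed-effect prior in which each action belongs to one cluster:
$$\psi_j\sim\mathcal N(0,\tau^2I_d),\qquad \theta_a\mid\psi\sim\mathcal N(\psi_{j(a)},\sigma_0^2I_d).$$
Indeed, a cluster of size $m$ contributes the block $\sigma_0^{-2}\big(I-\frac{\tau^2}{\sigma_0^2+m\tau^2}\mathbf 1\mathbf 1^\top\big)$ to $\Gamma^{-1}$.

**Theorem 3 (Adaptation to Structure).** *In the setting of Section 2, consider balanced designs with $K\to\infty$ and $\log K=o(d)$. Uniformly over attractive priors,*
$$\mathrm{BSO}(\hat\pi_{\rm SC})\le\mathrm{BSO}(\hat\pi_{\rm G})+o(r_n).$$

Here sDM knows the clusters and both variances, while scDM knows none of them.

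**Technical Challenges.** The natural approach is to estimate the covariance across actions and repeat the spectral argument behind Proposition 1. For $K\gg d$, this covariance can in general be estimated entrywise but not in operator norm, so that argument breaks down. Lemma 3 replaces it with a duality argument. The dual variables are graph Laplacians, whose resolvents are bounded in $\ell_1$ and therefore tolerate entrywise errors.

A second difficulty is that $\theta$ is unbounded, so even entrywise errors can be arbitrarily large. We need (2) for all contrasts, with an error proportional to the norm of the contrast. Screening makes this possible: the contrasts at an action that is sometimes nearly optimal have small Gaussian width at every scale (Lemma 1).

## 5 CONCLUSION

For linear-Gaussian rewards, isotropic contexts and balanced designs, the worst-case Bayesian guarantee of sDM can be achieved without a prior exactly when $\log K=o(d)$. Several questions remain. When $\log K/d\to\alpha\in(0,\infty)$, we show that the constant exceeds $\kappa$ but do not identify it. We do not treat anisotropic contexts or actions with fewer than $d$ samples. The remainder in Theorem 1 decays slowly. Finally, (3) is a convex-concave problem, but we make no claim that it can be solved as cheaply as sDM.

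## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

- **Appendix A** gives notation and standard tools.
- **Appendix B** proves Propositions 1 and 2.
- **Appendices C, D and E** prove Theorems 1, 2 and 3.

## A DETAILED NOTATION AND TOOLS

Let $L=\sqrt{2\log K}$. Recall that $L/C\le m_K\le L$, and that $m_K/L\to1$ as $K\to\infty$.

For $g\sim\mathcal N(0,I_d)$, let $\omega(u)=g^\top u/\sqrt d$. This centered Gaussian process has covariance $\langle\cdot,\cdot\rangle$, and it extends to any larger Euclidean space. Set $F(M)=\mathbb E\max_a\omega(M_a)$. Taking $X=g/\|g\|_2$ gives
$$V_*(M)=\gamma_dF(M),\qquad 1\le\gamma_d=\sqrt d/\mathbb E\|g\|_2\le1+1/d .$$
We write $F^{\mathcal K}$ and $V_*^{\mathcal K}$ when the maximum is restricted to $\mathcal K$.

**(T1)** Let $U,U'$ be Gaussian vectors with equal means and at most $K$ coordinates. If $\mathrm{Var}(U_a-U_b)\le\mathrm{Var}(U'_a-U'_b)+\varepsilon$ for all $a\ne b$, then
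$$\mathbb E\max_aU_a\le\mathbb E\max_aU'_a+\sqrt{\varepsilon\log K}.$$
For $\varepsilon=0$, this is the Sudakov–Fernique inequality with means (Chatterjee, 2005). The general case follows by adding $\sqrt{\varepsilon/2}\,Z_a$ to $U'_a$.

**(T2)** For $x>0$, $\mathbb P\big(\big||g|^2-1\big|>2\sqrt{x/d}+2x/d\big)\le2e^{-x}$ (Laurent and Massart, 2000). So if $d\ge16\ell$, then $\big||g|^2-1\big|\le5\eta$ with probability at least $1-2e^{-3\ell}$.

**(T3)** For a closed set $\mathcal D$, $\mathbb P(g\in\mathcal D)\,\mathbb P(\mathrm{dist}(g,\mathcal D)\ge r)\le e^{-r^2/4}$, with Euclidean distance (Maurey, 1991).

**(T4)** On the sphere, $\mathbb P(|X^\top u|>t|u|)\le2e^{-t^2/2}$. Hence $\mathbb E\max_{a\le K}(X^\top u_a)^2\le C\log K\max_a|u_a|^2$.

**(T5)** A symmetric matrix with nonpositive off-diagonal entries and positive row sums is positive definite, and its inverse has nonnegative entries.

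## B PROOFS OF THE PROPOSITIONS

**Proof of Proposition 1.** Let $\vartheta=(G_a^{1/2}\theta_a)_a\in\mathbb R^{dK}$ have prior $\mathcal N(\mu,\Omega)$. The data amount to observing $\vartheta$ with standard Gaussian noise. The posterior mean therefore has law $\mathcal N(\mu,\Omega^2(\Omega+I)^{-1})$.

The function $f(\vartheta)=\mathbb E_X\max_aX^\top G_a^{-1/2}\vartheta_a$ is convex and positively homogeneous, hence subadditive. With $\zeta\sim\mathcal N(0,I_{dK})$ and $h(c)=\sqrt c-c/\sqrt{c+1}$,
$$\mathrm{BSO}(\hat\pi_{\rm G})=\mathbb Ef(\mu+\Omega^{1/2}\zeta)-\mathbb Ef\big(\mu+\Omega(\Omega+I)^{-1/2}\zeta\big)\le\mathbb Ef(h(\Omega)\zeta)\le\|h(\Omega)\|_{\rm op}\,\mathbb Ef(\zeta). \tag{4}$$
The last step is Jensen's inequality, because $\|h(\Omega)\|_{\rm op}\zeta$ is distributed as $h(\Omega)\zeta$ plus an independent centered Gaussian vector.

With $t=\sqrt{c/(c+1)}$, we have $h(c)^2=t^2(1-t)/(1+t)$. This is largest when $t^2+t=1$, which gives $t=c=\rho$ and $h(c)^2=\rho^5$. For $\mu=0$ and $\Omega=\rho I$, both inequalities in (4) are equalities. Finally, $\mathbb Ef(\zeta)=\mathbb E\max_a\|X\|_{G_a^{-1}}Z_a$, which is $(1+o(1))r_n$ for balanced designs by (T1). ∎

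**Proof of Proposition 2.** Rescale so that $v_n=1$. The value of the policy is at least $V_*(Y)-V_*(\xi)$. Jensen's inequality gives $\mathbb EV_*(Y)\ge V_*(\theta)$, so
$$\mathbb E\,\mathrm{SO}\le\mathbb EV_*(\xi)=m_K\qquad\text{for every }\theta. \tag{5}$$

For the converse, fix $\delta\in(0,1)$ and let $N=\min(d,\lceil\log K\rceil)$. For $a\le N$, let $\theta_a$ be the $a$-th basis vector times $(1-\delta)L\sqrt{d/(2\log N)}$. Let $\theta_a=0$ for $a>N$. Both $\max_{a\le N}X^\top\theta_a$ and $\max_{a\le N}X^\top Y_a$ equal $(1-\delta+o_P(1))L$, whereas $\max_{a>N}X^\top Y_a=(1+o_P(1))L$. So the policy plays an action with zero reward with probability tending to one. The loss is nonnegative at every context, so $\mathbb E\,\mathrm{SO}\ge(1-\delta-o(1))L$. ∎

## C PROOF OF THEOREM 1

Rescale so that $v=1$. We first show that $\mathcal C$ contains $\theta$. We then show that no element of $\mathcal C$ has an optimal value much below that of $\theta$.

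### C.1 Validity of the Confidence Set

Suppose that $M\in\mathbb R^{K\times d}$ satisfies $|Y_a-M_a|\le2$ for all $a$. By (T4), $\max_a|X^\top(Y_a-M_a)|\le4\sqrt\ell$ outside a set of contexts of probability at most $2Ke^{-2\ell}\le p/2$. Also, $\mathbb P_X(\mathcal T(X)\not\subseteq\mathcal K)\le Kp$. This gives two properties of screening.

- **(S1)** Every $a\in\mathcal K$ satisfies $\mathbb P_X\big(\max_bX^\top(M_b-M_a)\le16\sqrt\ell\big)\ge p/2$.
- **(S2)** With probability at least $1-1/d$ over $X$, we have $\arg\max_aX^\top M_a\subseteq\mathcal T(X)\subseteq\mathcal K$.

**Lemma 1 (Width of contrasts).** *Let $T\subset\mathbb R^d$ be a fixed compact set with $\mathbb P_X(\max_{t\in T}X^\top t\le16\sqrt\ell)\ge p/2$. Let $\zeta\sim\mathcal N(0,cI_d)$ with $c\le1$. With probability at least $1-8e^{-3\ell}$,*
$$|\langle\zeta,t\rangle|\le\eta\,(32+4|t|)\qquad\text{for all }t\in T.$$

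*Proof.* It suffices to treat $\zeta=g$. Let $\mathcal D=\{z:\max_{t\in T}\langle z,t\rangle\le32\eta\}$. It contains every $z$ with $\|z\|_2\le2\sqrt d$ whose direction lies in the assumed event. The norm and direction of $g$ are independent, so $\mathbb P(g\in\mathcal D)\ge p/4=e^{-\ell}/4$.

By (T3), both $g$ and $-g$ lie within distance $4\sqrt\ell$ of $\mathcal D$, except with probability $8e^{-3\ell}$. A displacement of this length changes $\langle\cdot,t\rangle$ by at most $4\eta|t|$. ∎

**Lemma 2 (Coverage).** *There is an event $\mathcal E$ of probability at least $1-1/d$ on which $(\theta_a)_{a\in\mathcal K}$ satisfies the constraints of Step (C) and*
$$|\langle\xi_a,\xi_b\rangle-v_a\mathbb 1\{a=b\}|\le5\eta\qquad\text{for all }a,b\in\mathcal A. \tag{6}$$

*Proof.* Apply (T2) to the $K^2$ standard Gaussian vectors $g_a=\xi_a/\sqrt{v_a}$ and $(g_a\pm g_b)/\sqrt2$ for $a<b$. Polarization gives (6), and in particular $|\xi_a|\le2$.

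Let $T_a=\mathrm{conv}\{\theta_b-\theta_a:b\in\mathcal A\}$. These sets do not depend on the noise. Apply Lemma 1 to each $\xi_c$ and each $T_a$ that satisfies its hypothesis. By (S1) with $M=\theta$, this covers every $a\in\mathcal K$. The total failure probability is at most $10K^2e^{-3\ell}\le1/d$.

Write $t_{a,w}=-t+\big(\xi_a-\sum_bw_b\xi_b\big)$, where $t\in T_a$ and $|t|\le|t_{a,w}|+4$. For $M=\theta$, the left side of (2) is then at most $\eta(48+4|t_{a,w}|)+10\eta$, as required. ∎

### C.2 The Comparison Lemma

**Lemma 3 (Comparison).** *On $\mathcal E$, for every $M\in\mathcal C$, there are vectors $(Q_a)_{a\in\mathcal K}$ in a Euclidean space containing $\mathbb R^d$ such that, for all distinct $a,b\in\mathcal K$,*
$$|\theta_a-\theta_b|^2\le|(M_a+Q_a)-(M_b+Q_b)|^2+C\sqrt\eta,\qquad |Q_a-Q_b|^2\le\kappa^2(v_a+v_b)+C\sqrt\eta .$$

*Proof.* All matrices in this proof have rows indexed by $\mathcal K$, and we may assume that $\mathcal K$ has at least two elements. Let $P=\mathrm{diag}(v_a)$. For a positive semidefinite $\Lambda$, write $\langle U,U'\rangle_\Lambda=\sum_{a,b}\Lambda_{ab}\langle U_a,U'_b\rangle$ and $|U|_\Lambda^2=\langle U,U\rangle_\Lambda$.

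**Step 1: duality.** Give nonnegative weights of total mass one to the two families of inequalities. Let $\Lambda$ and $\Lambda'$ be the graph Laplacians of the two sets of weights. Without the terms $C\sqrt\eta$, the weighted slack is
$$J(Q)=|M+Q|_\Lambda^2-|\theta|_\Lambda^2-|Q|_{\Lambda'}^2+\kappa^2\,\mathrm{tr}(\Lambda'P).$$
It suffices to find, for each choice of weights, a matrix $Q\in\mathbb R^{\mathcal K\times d}$ with $J(Q)\ge-C\sqrt\eta$. The separating hyperplane theorem then gives a convex combination of slack vectors whose coordinates all exceed $-2C\sqrt\eta$. This combination is the slack vector of a finitely valued random $Q$, viewed in the $L^2$ space of $\mathbb R^d$-valued random variables. That space contains $\mathbb R^d$ as the constants.

**Step 2: choice of $Q$.** Let $s=\sqrt\eta$ and $k=\rho^{-4}-1$. Let $D$ be diagonal with $D_{aa}=\Lambda_{aa}+\Lambda'_{aa}+1/\#\mathcal K$, so that $\mathrm{tr}\,D=3$. Define
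$$\Psi=\Lambda'+k\Lambda+sD,\qquad U=\Psi^{-1}\Lambda Y,\qquad Q=2U,\qquad \Delta=\theta-M .$$
Since $\rho^{-2}-1=\rho^{-1}$, we have $\theta+Q=(Y-2\rho^{-1}U)+(2\rho^{-2}U-\xi)$. Expand $|\theta+Q-\Delta|_\Lambda^2$, and use $|\Delta|_\Lambda^2-2\langle\Delta,H\rangle_\Lambda\ge-|H|_\Lambda^2$ with $H=2\rho^{-2}U-\xi$. This gives
$$
\begin{aligned}
|M+Q|_\Lambda^2-|\theta|_\Lambda^2&\ge4\langle Y-\xi,U\rangle_\Lambda+4|U|_\Lambda^2-|2\rho^{-2}U-\xi|_\Lambda^2-2\langle\Delta,Y-2\rho^{-1}U\rangle_\Lambda\\
&=4\langle Y,U\rangle_\Lambda-4k|U|_\Lambda^2+4\rho^{-1}\langle\xi,U\rangle_\Lambda-|\xi|_\Lambda^2-2\langle\Delta,Y-2\rho^{-1}U\rangle_\Lambda .
\end{aligned}
$$
Because $\Lambda Y=\Psi U$, we have $\langle Y,U\rangle_\Lambda=|U|_{\Lambda'}^2+k|U|_\Lambda^2+s|U|_D^2$. Therefore
$$J(Q)\ge4s|U|_D^2+4\rho^{-1}\langle\xi,U\rangle_\Lambda-|\xi|_\Lambda^2+\kappa^2\mathrm{tr}(\Lambda'P)-2\langle\Delta,Y-2\rho^{-1}U\rangle_\Lambda. \tag{7}$$

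**Step 3: the Stein constraints.** Each row $(\Lambda Y)_a$ is $\Lambda_{aa}$ times a contrast. Let $h_a=\Lambda_{aa}+|(\Lambda Y)_a|$. Both $\theta$ and $M$ satisfy (2), so for all $a,c\in\mathcal K$,
$$|\langle\xi_c,(\Lambda Y)_a\rangle-v_c\Lambda_{ac}|\le60\eta h_a,\qquad|\langle\Delta_c,(\Lambda Y)_a\rangle|\le120\eta h_a. \tag{8}$$

By (T5), $\Psi^{-1}$ has nonnegative entries. Also $\Psi\mathbf 1=sD\mathbf 1$, so $\Psi^{-1}D\mathbf 1=\mathbf 1/s$. Row $b$ of $\Lambda$ has $\ell_1$ norm at most $2D_{bb}$. Hence every row of $\Psi^{-1}\Lambda$ has $\ell_1$ norm at most $2/s$.

For any matrix $H$,
$$\langle H,U\rangle_\Lambda=\sum_{a,c}(\Psi^{-1}\Lambda)_{ac}\langle H_c,(\Lambda Y)_a\rangle,\qquad \langle H,Y\rangle_\Lambda=\sum_a\langle H_a,(\Lambda Y)_a\rangle .$$
With (8), this yields
$$\big|\langle\xi,U\rangle_\Lambda-\mathrm{tr}(\Lambda\Psi^{-1}\Lambda P)\big|+|\langle\Delta,U\rangle_\Lambda|+|\langle\Delta,Y\rangle_\Lambda|\le\frac{C\eta}{s}\sum_ah_a .$$
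Column $b$ of $\Psi$ has $\ell_1$ norm at most $(2k+1)D_{bb}$. Using $\Lambda Y=\Psi U$ and Cauchy–Schwarz,
$$\sum_ah_a\le2+(2k+1)\sum_bD_{bb}|U_b|\le C(1+|U|_D).$$
Finally, (6) gives $|\xi|_\Lambda^2\le\mathrm{tr}(\Lambda P)+20\eta$. Since $\eta/s=s$, inequality (7) becomes
$$J(Q)\ge4s|U|_D^2-Cs(1+|U|_D)+\mathrm{tr}\big[(4\rho^{-1}\Lambda\Psi^{-1}\Lambda-\Lambda+\kappa^2\Lambda')P\big]. \tag{9}$$

**Step 4: cancellation.** For real $t$, the matrix $(\Lambda-t\Psi)\Psi^{-1}(\Lambda-t\Psi)$ is positive semidefinite, so $\Lambda\Psi^{-1}\Lambda\succeq2t\Lambda-t^2\Psi$. Take $t=\rho^3/2$ and recall that $\kappa^2=\rho^5$. Then
$$4\rho^{-1}\Lambda\Psi^{-1}\Lambda-\Lambda+\kappa^2\Lambda'\succeq(4\rho^2-1-k\rho^5)\Lambda-\kappa^2sD .$$
From $\rho^2=1-\rho$ we get $\rho^5=5\rho-3$. Hence $k\rho^5=\rho-\rho^5=3-4\rho=4\rho^2-1$, and the coefficient of $\Lambda$ vanishes. The trace in (9) is thus at least $-3s$. Minimizing the remaining quadratic in $|U|_D$ gives $J(Q)\ge-Cs$. ∎

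### C.3 Completing the Proof

**Reduction to the kept actions.** At any context $x$, the loss of $\hat\pi_{\rm SC}$ is at most the loss of $\tilde\pi$ against the best action in $\mathcal K$, plus $2\max_a|x^\top\xi_a|$. Indeed, either we play the maximizer of $x^\top Y_a$, or we follow $\tilde\pi$ and that maximizer belongs to $\mathcal K$. The extra term is not needed when $\pi_*(x)\in\mathcal T(x)\subseteq\mathcal K$.

The policy $\tilde\pi$ is greedy for $\hat M$, and $|\hat M_a-\theta_a|\le2+|\xi_a|$. So (T4) gives, on every outcome,
$$\mathrm{SO}(\hat\pi_{\rm SC};\theta)\le C\sqrt{\log K}\,\big(1+\max_a|\xi_a|\big). \tag{10}$$
Since $\log K\le d$, we have $\mathbb E\max_a|\xi_a|^2\le C$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $C\sqrt{\log K/d}$ to the expectation.

On $\mathcal E$, we have $\theta\in\mathcal C$, so the saddle property gives $V(\tilde\pi;\theta)\ge V(\tilde\pi;\hat M)=V_*^{\mathcal K}(\hat M)$. We bound the extra term by (S2), (T4) and Cauchy–Schwarz, and obtain
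$$\mathrm{SO}(\hat\pi_{\rm SC};\theta)\le V_*^{\mathcal K}(\theta)-V_*^{\mathcal K}(\hat M)+C\sqrt{\log K/d}. \tag{11}$$

**Gaussian comparison.** On $\mathcal E$, take $Q$ from Lemma 3 with $M=\hat M$. Let $b\in\mathbb R^K$, and let $a^\circ$ be the maximizer of $\omega(\theta_a)$ over $\mathcal K$ of smallest index. Applying (T1) twice,
$$
\begin{aligned}
F^{\mathcal K}(\theta)-\kappa\,\mathbb Eb_{a^\circ}&\le\mathbb E\max_{a\in\mathcal K}\{\omega(\theta_a)-\kappa b_a\}\\
&\le\mathbb E\max_{a\in\mathcal K}\{\omega(\hat M_a)+\omega(Q_a)-\kappa b_a\}+C\eta^{1/4}L\\
&\le F^{\mathcal K}(\hat M)+\kappa\,\mathbb E\max_{a\in\mathcal A}\{\sqrt{v_a}Z_a-b_a\}+C\eta^{1/4}L .
\end{aligned}
$$
The choice $b=0$ gives the first expression in the theorem. For the second, take $b_a=L\sqrt{v_a}$. The last expectation is then at most $K\,\mathbb E(Z_1-L)_+\le1/\log K$, and (S2) gives $\mathbb Eb_{a^\circ}\le L\,\mathbb E_X\sqrt{v_{\pi_*(X)}}+L/d$.

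Multiplying by $\gamma_d$ adds at most $CL/d$. Substituting into (11) and using $d^{-1/2}\le\eta^{1/4}$ completes the proof. ∎

## D PROOF OF THEOREM 2

Part 1 follows from Proposition 1 and Theorem 1, since $\ell/d\to0$ and $m_K\ge L/C$.

For the other parts, note that a balanced design satisfies $v_-I_d\preceq G_a^{-1}\preceq vI_d$, with $v_-$ and $v$ both asymptotic to $v_n$. A noisier Gaussian experiment can be simulated from a less noisy one. So $\mathfrak M$ lies between the minimax values of model (1) with common variances $v_-$ and $v$. These values scale as the square root of the variance. We may therefore work in model (1) with all $v_a=1$.

For any prior with posterior mean $\bar M=\mathbb E[\theta\mid Y]$, the minimax value is at least $\mathbb EV_*(\theta)-\mathbb EV_*(\bar M)$. Both priors below are rotation invariant, so we fix a unit context $x$.

### D.1 The Case $\log K/d\to\alpha\in(0,\infty)$

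We add rare actions of slightly larger variance to the least favorable Gaussian prior. They raise the optimal value, but the learner cannot recognize the ones that matter.

Let $\varepsilon\in(0,1)$ be small, $c_0=\rho$, $c_1=\rho(1+\varepsilon)$ and $\beta=1-\varepsilon/2$. Independently, each action is *rare* with probability $q=K^{\beta-1}$. We draw $\theta_a\sim\mathcal N(0,c_1I_d)$ if $a$ is rare, and $\theta_a\sim\mathcal N(0,c_0I_d)$ otherwise. There are $(1+o_P(1))K^\beta$ rare actions, so
$$\mathbb EV_*(\theta)\ge\big(\sqrt{\beta c_1}-o(1)\big)L,\qquad \beta c_1>\rho. \tag{12}$$

Let $S_j=1+c_j$ and $s_j=c_j/S_j$. Then $S_0=1/\rho$, $s_0=\rho^2$ and $S_1/S_0=1+\varepsilon'$, where $\varepsilon'=\rho^2\varepsilon$. The posterior mean is
$$\bar M_a=\big(s_0+(s_1-s_0)\,\mathbb P(a\text{ rare}\mid Y_a)\big)Y_a .$$
Let $z_a=|Y_a|^2/S_0$. Call $a$ *short* if $z_a\le1+2.5\alpha$, and *long* otherwise.

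**Short actions.** The posterior log-odds of being rare, divided by $d$, equal
$$-\frac{\varepsilon\alpha}2-\frac12\log(1+\varepsilon')+\frac{z_a\varepsilon'}{2(1+\varepsilon')}+o(1)\le-\frac{\varepsilon\alpha}{2}(1-2.5\rho^2)+o(1).$$
Here we used $\log(1+\varepsilon')\ge\varepsilon'/(1+\varepsilon')$. As $2.5\rho^2<1$, we get $\bar M_a=(s_0+o(1))Y_a$ uniformly over short actions.

Moreover $\beta S_1<S_0$, because $\rho^2<1/2$. A union bound over each of the two types gives $\max_ax^\top Y_a\le(\sqrt{S_0}+o_P(1))L$. So all short actions have $x^\top\bar M_a\le(\rho^{3/2}+o_P(1))L$.

**Long actions.** By (T2), there is $c_\alpha>0$ with $\mathbb P(\chi^2_{d-1}>(1+0.2\alpha)d)\le2e^{-c_\alpha d}$. Fix $\delta\in(0,1/2)$ with $4\delta\alpha<c_\alpha$. Then take $\varepsilon$ small enough that
$$\frac{1-\delta}{\sqrt{1+\varepsilon'}}\ge1-2\delta,\qquad\frac{1+2.5\alpha}{1+\varepsilon'}\ge1+2.4\alpha,\qquad s_1(1-\delta)\le s_0 .$$

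Given its type $j$, write $Y_a=\sqrt{S_j}\,g$. If $a$ is long and $x^\top Y_a\ge(1-\delta)\sqrt{S_0}L$, then $x^\top g\ge(1-2\delta)L$ and $\|g\|_2^2>(1+2.4\alpha)d$. In that case either $(x^\top g)^2>2.2\alpha d$, or the component of $g$ orthogonal to $x$ has squared norm above $(1+0.2\alpha)d$. This component is independent of $x^\top g$. The probability is therefore at most
$$2e^{-1.1\alpha d}+2K^{-(1-2\delta)^2}e^{-c_\alpha d}=o(1/K).$$
So with probability tending to one, every long action has $x^\top\bar M_a\le s_1(1-\delta)\sqrt{S_0}L\le\rho^{3/2}L$.

The variable $\max_a|x^\top\bar M_a|/L$ is bounded in $L^2$, so $\mathbb EV_*(\bar M)\le(\rho^{3/2}+o(1))L$. With (12),
$$\liminf\mathfrak M/r_n\ge\sqrt{\beta c_1}-\rho^{3/2}>\rho^{1/2}-\rho^{3/2}=\kappa .$$

### D.2 The Case $\log K/d\to\infty$

The upper bound is (5). For the lower bound, fix $\delta\in(0,1)$. Let $R=(1-\delta)L$ and $N=\exp(\sqrt{d\log K})=K^{o(1)}$. Independently, each action is *active* with probability $N/K$. An active parameter is uniform on the sphere of Euclidean radius $R$, and the others are zero.

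The cap of Euclidean radius $\delta$ around $x$ has measure at least $(\delta/3)^d$, and $N(\delta/3)^d\to\infty$. So with probability tending to one, some active direction lies in this cap. All mean rewards are at least $-R$, hence $\mathbb EV_*(\theta)\ge(1-\delta-o(1))R$.

Next, $\mathbb P(\|\xi_a\|_2>\sqrt d+t)\le e^{-t^2/2}$ by Gaussian concentration. Use $t=L+1$ for inactive actions and $t=\delta L$ for active ones. With probability at least $1-e^{-L}-NK^{-\delta^2}\to1$, every action satisfies
$$\|Y_a\|_2\le L+1+\sqrt d=(1+o(1))L .$$
On this event, the posterior odds that $a$ is active are at most
$$\frac{2N}{K}\exp\big(R\|Y_a\|_2-R^2/2\big)\le K^{-\delta^2+o(1)} .$$
Since $\|\bar M_a\|_2\le R\,\mathbb P(a\text{ active}\mid Y_a)$, we obtain $\mathbb EV_*(\bar M)=o(L)$. Thus $\liminf\mathfrak M/r_n\ge(1-\delta)^2$, and we let $\delta\to0$.

The final equivalence follows by passing to subsequences along which $\log K/d$ converges in $[0,\infty]$. ∎

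## E PROOF OF THEOREM 3

Rescale so that all $v_a=v=1$. No constant below depends on $\Gamma$.

**The Bayes correction is close to a contrast.** In model (1), the posterior mean is $AY$, where $A=(I+\Gamma^{-1})^{-1}$ has nonnegative entries by (T5). Let
$$b=(\Gamma+I)^{-1}\mathbf 1=A\Gamma^{-1}\mathbf 1=\mathbf 1-A\mathbf 1 .$$
These expressions show that $b\in[0,1]^K$ and $\mathbf 1^\top b>0$. Hence $A^\circ=A+bb^\top/(\mathbf 1^\top b)$ is a stochastic matrix. Let $M^\circ=A^\circ Y$.

Row $a$ of $M^\circ-AY$ is $b_a\zeta$, for a common vector $\zeta\sim\mathcal N(0,I_d/\mathbf 1^\top b)$. Since $b_a^2\le\mathbf 1^\top b$,
$$\mathbb EV_*(M^\circ)\ge\mathbb EV_*(AY)-1. \tag{13}$$

Let $H=Y-M^\circ$ and $\Delta^\circ=\theta-M^\circ$. For $a\in\mathcal K$, the row $H_a$ is a contrast. The covariance between a column of $\Delta^\circ$ and the same column of $Y$ is
$$\Gamma-A^\circ(\Gamma+I)=-b\mathbf 1^\top/(\mathbf 1^\top b).$$
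So $\Delta^\circ$ is independent of the differences $Y_a-Y_c$, which determine $\mathcal K$, $H$ and all contrasts. Since $\xi=H-\Delta^\circ$, each row of $H$ and of $\Delta^\circ$ is an isotropic Gaussian vector with coordinate variance at most one.

Apply (T2) to these rows. Then, conditionally on the differences, apply Lemma 1 to each $\Delta^\circ_c$ and each set $\{-t_{a,w}\}_w$ with $a\in\mathcal K$. Combining this with (2) for $\theta$ and $\hat M$, we obtain an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-C/d$ on which $|H_a|\le2$ and $|\Delta_a^\circ|\le2$ for all $a\in\mathcal A$, and
$$|\langle\hat M_c-M_c^\circ,t_{a,w}\rangle|\le C\eta(1+|t_{a,w}|)\qquad\text{for all }a,c\in\mathcal K\text{ and all }w. \tag{14}$$

**Pessimism cannot go far below $M^\circ$.** Work on $\mathcal E'$, with rows restricted to $\mathcal K$. For $\beta>0$, the function
$$F_\beta(M)=\beta^{-1}\,\mathbb E\log\sum_{a\in\mathcal K}e^{\beta\omega(M_a)}$$
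is convex and lies between $F^{\mathcal K}$ and $F^{\mathcal K}+\beta^{-1}\log K$. Let $q$ be the vector of softmax weights at $M^\circ$, and let $\Lambda=\beta\,\mathbb E[\mathrm{diag}(q)-qq^\top]$. This is a graph Laplacian with trace at most $\beta$.

Gaussian integration by parts gives $\mathbb E\sum_aq_a\omega(u_a)=\sum_a\langle u_a,(\Lambda M^\circ)_a\rangle$ for all vectors $u_a$. Maximizing over $|u_a|\le1$ shows that $\sum_a|(\Lambda M^\circ)_a|\le L$. Hence $\sum_a|(\Lambda Y)_a|\le L+4\beta$.

By convexity, and by (14) applied to the rows of $\Lambda Y$ and of $H$,
$$F_\beta(\hat M)-F_\beta(M^\circ)\ge\sum_a\big\langle\hat M_a-M_a^\circ,(\Lambda Y)_a-(\Lambda H)_a\big\rangle\ge-C\eta(\beta+L).$$
Taking $\beta=L/\sqrt\eta$ yields $V_*^{\mathcal K}(\hat M)\ge V_*^{\mathcal K}(M^\circ)-C\sqrt\eta L$.

**Returning to all actions.** Consider the difference $\max_ax^\top\theta_a-\max_ax^\top M_a^\circ$. Restricting both maxima to $\mathcal K$ cannot increase it if a maximizer of $x^\top M_a^\circ$ lies in $\mathcal K$. Otherwise the increase is at most $2\max_a|x^\top\Delta_a^\circ|$. By (S2) with $M=M^\circ$, (T4) and (11), we get on $\mathcal E'$
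$$\mathrm{SO}(\hat\pi_{\rm SC};\theta)\le V_*(\theta)-V_*(M^\circ)+C\sqrt\eta L .$$
Outside $\mathcal E'$, we use (10), the bound $|V_*(\theta)-V_*(M^\circ)|\le CL\max_a|\Delta^\circ_a|$, and Cauchy–Schwarz.

Let $\mathcal R(u)$ be the smallest BSO in model (1) with common variance $u$. Using (13) and undoing the rescaling,
$$\mathrm{BSO}(\hat\pi_{\rm SC})\le\mathcal R(v)+C\sqrt v\,(1+\sqrt\eta L)=\mathcal R(v)+o(r_n).$$

**Comparison with sDM.** With $v_-$ as in Appendix D, we have $\mathrm{BSO}(\hat\pi_{\rm G})\ge\mathcal R(v_-)$. The subadditivity argument of (4), applied to the posterior means at the two noise levels, gives
$$\mathcal R(v)-\mathcal R(v_-)\le m_K\sup_{c\ge0}\Big(\frac c{\sqrt{c+v_-}}-\frac c{\sqrt{c+v}}\Big)\le m_K\big(\sqrt v-\sqrt{v_-}\big)=o(r_n).$$
The second inequality holds because $t\mapsto c/\sqrt{c+t^2}$ is $1$-Lipschitz. ∎
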